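\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{Safe and efficient off-policy reinforcement learning\\ without likelihood ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retrace($\lambda$) decides where to cut an off-policy return from the likelihood ratio of the target and behaviour policies. It therefore needs the behaviour probabilities, and it reduces to a one-step method when the target is deterministic and the exploration noise is continuous. We show that the ratio can be dispensed with. Our algorithm, Autotrace, learns its traces from its own value estimates. (1) It has \emph{low variance}, whatever the horizon. (2) It is \emph{safe}: it converges for arbitrary unknown behaviour policies, in evaluation and in control. (3) It is \emph{efficient}: its evaluation errors, summed over all iterations, are $O(1+D)$, where $D$ accumulates the squared Hellinger distance between the \emph{next-state} distributions of the two policies. Up to constants and a logarithmic cost per iteration, this is never worse than the same sum for Retrace, and it can be arbitrarily better. For a discretized controlled diffusion, Autotrace finds a near-optimal policy in a number of regressions that does not depend on the time step. We also prove that no fixed Markov trace is both safe and efficient in this sense.
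\end{abstract}

A return carries information across many time steps in a single update, but that information concerns the policy that generated the return. An off-policy algorithm has to decide how far it can be trusted. \citet{munos16} asked for a rule that has low variance, that is \emph{safe} (it converges for any behaviour policy $\mu$), and that is \emph{efficient} (it keeps long returns when $\mu$ is near the target policy $\pi$). Their answer, Retrace($\lambda$), multiplies the trace by $\lambda\min(1,\pi/\mu)$ at each step.

They also pointed out what seems to be the price of these properties. Two earlier algorithms do without the probabilities of $\mu$, and each gives up one of them: $Q^\pi(\lambda)$ \citep{harutyunyan16} is not safe, and Tree-backup \citep{precup00} is not efficient. Later refinements of Retrace still rely on the ratio \citep{espeholt18,rowland20,daley23}.

This reliance is a real restriction. Logged data often come without behaviour probabilities. In continuous control the target is often deterministic \citep{silver14}, so the ratio vanishes almost surely however small the exploration noise is, and estimating $\mu$ does not help. The ratio also ignores what actions do: it cuts a return even when $\pi$ and $\mu$ choose different actions with identical effects.

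In this paper we show that \emph{safety and efficiency do not require a likelihood ratio}. Our algorithm, Autotrace, starts from uncut returns and adds to them the estimated advantage of the target over the behaviour. These corrections are limited by a budget. Whatever does not fit in the budget at a state is used to shorten the trace at that state. We prove that this rule cuts traces at most in proportion to the difference between the \emph{effects} of the two policies, a quantity that the algorithm is never given.

To our knowledge, this is the first return-based algorithm without behaviour probabilities that converges for every pair of policies and whose speed is governed by their off-policyness rather than by the horizon. Our results are theoretical, and they measure speed by the number of regressions (target updates).

\section{Notation}

We consider a Markov Decision Process $(\X,\A,\gamma,P,r)$ with $\gamma\in[0,1)$. The spaces $\X$ and $\A$ are standard Borel, so they may be finite or continuous. Functions are bounded and measurable, $\|\cdot\|$ is the supremum norm, and $z_+:=\max(z,0)$. After shifting and rescaling, we assume $r(x,a)\in[0,1-\gamma]$, so that all values lie in $[0,1]$.

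A policy $\nu$ is a Markov kernel from $\X$ to $\A$. Let $r^\nu(x)$ be its expected reward and $P^\nu(\cdot|x)$ its next-state distribution. For functions $U,u$ on $\X$, define
\[
\T^\nu U:=r^\nu+\gamma P^\nu U,\qquad
S^\nu u(x):=(I-\gamma P^\nu)^{-1}u(x)=\E_\nu\Big[\sum_{t\ge0}\gamma^tu(x_t)\Big],
\]
where $\E_\nu$ is over trajectories $x_0=x,a_0,r_0,x_1,\dots$ of $\nu$. The value of $\nu$ is $V^\nu=S^\nu r^\nu$, and $Q^\nu=r+\gamma PV^\nu$. The optimality operator $\T U(x):=\max_a(r+\gamma PU)(x,a)$ has fixed point $V^*$. In the control setting we assume that this maximum is always attained by a measurable greedy policy, as it is when $\A$ is finite. We state results for state values, from which Q-functions follow by one backup.

\paragraph{Off-policyness.} Let $\TV(x)$ be the total variation distance between $\pi(\cdot|x)$ and $\mu(\cdot|x)$. For two distributions, let $h^2(p,q):=\int(\sqrt{dp}-\sqrt{dq})^2\in[0,2]$ be their squared Hellinger distance. We compare two policies through their effects:
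\begin{equation}\label{eq:eps}
\eps^{\pi,\mu}(x):=h^2\big(P^\pi(\cdot|x),P^\mu(\cdot|x)\big)+|r^\pi(x)-r^\mu(x)|.
\end{equation}
The data processing inequality gives
\begin{equation}\label{eq:dpi}
\eps^{\pi,\mu}(x)\le h^2\big(\pi(\cdot|x),\mu(\cdot|x)\big)+(1-\gamma)\TV(x)\le3\,\TV(x).
\end{equation}
There is no reverse inequality: $\eps^{\pi,\mu}$ can vanish while $\TV=1$.

\paragraph{Cumulative error.} We measure the speed of a sequence of estimates by $\sum_{k\ge1}|V_k-V^\pi|(x)$. If this sum is at most $B$, then $V_k(x)\to V^\pi(x)$, and the average of the first $K$ iterates has error at most $B/K$. From a constant initial error of $1$, one-step backups have cumulative error $\gamma/(1-\gamma)$.

\section{Off-Policy Algorithms}

\citet{munos16} write return-based algorithms in the form
\begin{equation}\label{eq:R}
\R Q(x,a):=Q(x,a)+\E_\mu\Big[\sum_{t\ge0}\gamma^t\Big(\prod_{s=1}^tc_s\Big)\big(r_t+\gamma\E_\pi Q(x_{t+1},\cdot)-Q(x_t,a_t)\big)\Big],
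\end{equation}
where $a_0=a$. We call $c_s=c(x_s,a_s)\ge0$ a \emph{fixed Markov trace} if it is the same at every iteration. It may depend on $\pi$ and $\mu$. Write $\bar c(x):=\int c(x,a)\,\mu(da|x)$. The operator $\R$ maps a function of the form $r+\gamma PV$ to another of that form, so we may view it as acting on $V$ (Appendix~\ref{app:fixed}).

\paragraph{Importance sampling and Retrace($\lambda$): $c=\pi/\mu$ and $c=\lambda\min(1,\pi/\mu)$.} Both need $\mu$. The first is exact when $\pi$ has a density with respect to $\mu$, but its variance can be infinite. The second has bounded traces. It is a $\gamma$-contraction around $Q^\pi$, as is every trace with $c\mu\le\pi$ \citep[Theorem~1]{munos16}.

\paragraph{Tree-backup and $Q^\pi(\lambda)$: $c=\lambda\pi$ and $c=\lambda$.} Neither needs $\mu$. The first cuts traces even on-policy. The second can diverge. Dropping its correction terms gives Peng's $Q(\lambda)$, whose limit is biased when the behaviour is fixed \citep{kozuno21}.

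The following proposition, proved in the appendix, shows the limits of fixed traces.

\begin{proposition}\label{prop:fixed}
Consider a fixed Markov trace and a constant initial error of $1$.
\begin{enumerate}
\item[(i)] If $c\mu\le\pi$, the cumulative error of \eqref{eq:R} is exactly $\gamma S^\pi(1-\bar c)$. This is at least $\gamma S^\pi\TV$, with equality for Retrace$(1)$.
\item[(ii)] Let $|\X|=2$, let $\pi$ always choose an action to which $\mu$ gives probability zero, and let $\bar c\le1$. There are two MDPs, the first with $\eps^{\pi,\mu}=0$, with the following property. If \eqref{eq:R} converges from every initialization on the second, then its cumulative error on the first exceeds $\frac{\gamma}{1-\gamma}-\frac12$ at some state.
\end{enumerate}
\end{proposition}

For such policies, a safe fixed trace is thus no better than one-step learning, even where full returns would be exact. We avoid this obstruction by letting the traces depend on the value estimates.

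\paragraph{Autotrace: $c_s=1/(1+\beta(x_s))$, with $\beta$ learned.} The algorithm keeps a value estimate and a \emph{cutting rate} $\beta:\X\to[0,\infty)$. It starts from any $V_0:\X\to[0,1]$ and from $\beta_1=0$. Iteration $k\ge1$ uses trajectories of a behaviour policy $\mu=\mu_k$, which may depend on all earlier iterations. Set
\[
V=V_{k-1},\quad\beta=\beta_k,\quad c=\frac1{1+\beta},\quad\sigma=1-\gamma+\beta,\quad J=J_k:=\lceil2\log_2(k+1)\rceil+4 .
\]
Starting from $U_0=b_0=0$, compute for $j=1,\dots,J$:
\begin{align}
U_j(x)&=\E_\mu\Big[\sum_{t\ge0}\gamma^t\Big(\prod_{s=0}^tc(x_s)\Big)\big(r_t+\beta(x_t)V(x_t)+b_{j-1}(x_t)\big)\Big],\label{eq:U}\\
A_j(x)&=\T^\pi U_j(x)-\T^\mu U_j(x),\label{eq:A}\\
w_j(x)&=\E_\mu\big[(\Delta_j(x_1)-\Delta_j(x_0))^2\big],\qquad\text{where }\Delta_j:=U_j-U_{j-1},\label{eq:w}\\
b_j(x)&=A_j(x)\text{ clipped to }[\,b_{j-1}(x)-\tau_j(x),\ b_{j-1}(x)+\tau_j(x)\,],\label{eq:b}
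\end{align}
with the \emph{budget} $\tau_j:=2^{-j-1}\sigma+2^{j-5}\gamma w_j$. The iteration ends with
\begin{equation}\label{eq:update}
V_k=U_J\text{ clipped to }[0,1],\qquad g_k:=|A_J-b_J|,\qquad\beta_{k+1}=\beta_k+g_k .
\end{equation}

Equation \eqref{eq:U} is a $\lambda$-return with a state-dependent $\lambda$. At each state it continues with weight $c$ and bootstraps from $V$ with weight $c\beta=1-c$. The correction $b_j$ tracks the advantage $A_j$ of the target over the behaviour. The part $g_k$ that it fails to track is added to the cutting rate.

Every expectation above is a regression on observed data. In \eqref{eq:A}, we regress $r_0+\gamma U_j(x_1)$ on $x_0$ to obtain $\T^\mu U_j$. We regress the same target on $(x_0,a_0)$ and evaluate the result at the target's actions to obtain $\T^\pi U_j$, as any Q-learning method does. No probability of $\mu$ appears, and iteration $k$ costs $O(\log(k+1))$ regressions.

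\begin{table}[t]
\centering\small
\begin{tabular}{@{}lcccc@{}}
\toprule
&Needs $\mu$&Variance&Converges&Cumulative error\\
\midrule
Importance sampling&yes&high&for $\pi\ll\mu$&$0$\\
$Q^\pi(\lambda)$&no&low&for $\pi$ near $\mu$&may be infinite\\
Tree-backup$(1)$&no&low&always&$\gamma S^\pi(1-\sum_a\pi\mu)$\\
Retrace$(1)$&yes&low&always&$\gamma S^\pi\TV$\\
Autotrace&no&low&always&$\le1+200\,S^\pi\eps^{\pi,\mu}$\\
\bottomrule
\end{tabular}
\caption{Return-based policy evaluation. Iteration $k$ of Autotrace uses $O(\log(k+1))$ regressions; the other algorithms use one.}
\end{table}

\section{Analysis of Autotrace}

We allow the regressions to be inexact. Call iteration $k$ \emph{accurate} if every $w_j$ is non-negative and each of \eqref{eq:U}--\eqref{eq:w} holds, given the functions already computed, up to a supremum-norm error of
\[
\zeta_k:=(1-\gamma)4^{-J_k}/8 .
\]
Exact iterations are accurate.

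\subsection{Policy Evaluation}

Fix a target policy $\pi$, and define $\eps:=\sup_k\eps^{\pi,\mu_k}$ and
\[
D(x):=S^\pi\eps(x)=\E_\pi\Big[\sum_{t\ge0}\gamma^t\eps(x_t)\Big].
\]

\begin{theorem}\label{thm:eval}
For any MDP, any target policy and any sequence of behaviour policies, accurate iterations of Autotrace satisfy $\beta_k\le80\,\eps$ for all $k$, and
\[
\sum_{k\ge1}|V_k(x)-V^\pi(x)|\le1+200\,D(x)\qquad\text{for every }x\in\X .
\]
\end{theorem}

Since $D\le3/(1-\gamma)$, the algorithm always converges. Averaging the iterates gives accuracy $\eta$ at $x$ after $O(K\log K)$ regressions, with $K=\lceil(1+200D(x))/\eta\rceil$. The discount factor enters this count only through $D(x)$.

The proof rests on two lemmas about a single iteration (proofs in the appendix). For that iteration, let
\[
L:=(1+\beta)I-\gamma P^\mu,\qquad Gu(x):=L^{-1}u(x)=\E_\mu\Big[\sum_{t\ge0}\gamma^t\Big(\prod_{s=0}^tc(x_s)\Big)u(x_t)\Big],
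\]
and write $\|u\|_G:=\|G|u|\|$. The operator $G$ is positive. Since $L1=\sigma$, we have $G\sigma=1$ and $G1\le1/(1-\gamma)$.

\begin{lemma}\label{lem:step}
Consider an accurate iteration from any $V:\X\to[0,1]$ and any bounded $\beta\ge0$. Let $\eps\ge\eps^{\pi,\mu}$ and $g:=|A_J-b_J|$. Then:
\begin{enumerate}
\item[(a)] $\|\Delta_j\|\le2^{2-j}$ and $\|b_j\|_G\le2$ for $1\le j\le J$;
\item[(b)] $g\le(40\eps-\beta/2)_+$ at every state;
\item[(c)] $|(1+\beta)U_J-\T^\pi U_J-\beta V|\le g+u$ for some $u\ge0$ with $\|u\|_G\le2^{1-J}$.
\end{enumerate}
The same holds with $\T$ in place of $\T^\pi$ in \eqref{eq:A} and in (c), provided $\eps\ge\eps^{\nu,\mu}$ for every policy $\nu$.
\end{lemma}

Part (b) is local. Once $\beta(x)\ge80\eps(x)$, the correction at $x$ is tracked in full, even if the cutting rate is still too small at every other state. The remainder $u$ in part (c) is small along trajectories of $\mu$. The next lemma transfers this to other policies.

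\begin{lemma}\label{lem:transfer}
Let $u\ge0$ and $\|u\|_G\le\kappa$. There is a function $\Phi$ with $0\le\Phi\le2\kappa$ such that, for every policy $\nu$,
\[
u\le(I-\gamma P^\nu)\Phi+\kappa\,(2\sigma+10\,\eps^{\nu,\mu}).
\]
\end{lemma}

\begin{proof}[Proof (Theorem~\ref{thm:eval})]
If $\beta_k\le80\eps$, Lemma~\ref{lem:step}(b) gives $\beta_{k+1}\le\beta_k/2+40\eps\le80\eps$. As $\beta_1=0$, the first claim follows by induction.

Let $E_k:=|V_k-V^\pi|$, and let $F_k:=|U_J-V^\pi|$ for the function $U_J$ of iteration $k$. Because $V^\pi$ takes values in $[0,1]$, we have $E_k\le\min(F_k,1)$. Subtract $(1+\beta_k)V^\pi=\T^\pi V^\pi+\beta_kV^\pi$ in Lemma~\ref{lem:step}(c) to get
\[
(1+\beta_k)F_k\le\gamma P^\pi F_k+\beta_kE_{k-1}+g_k+u_k .
\]
Using $F_k\ge E_k$ and \eqref{eq:update},
\begin{equation}\label{eq:rec}
(I-\gamma P^\pi)F_k\le\beta_k(E_{k-1}-E_k)+(\beta_{k+1}-\beta_k)+u_k .
\end{equation}
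The sequence $(\beta_k)$ is non-decreasing and $0\le E_k\le1$, so summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{k=1}^K\beta_k(E_{k-1}-E_k)\le\beta_1E_0+\sum_{k=1}^{K-1}(\beta_{k+1}-\beta_k)E_k\le\beta_K .
\end{equation}
The first two terms on the right of \eqref{eq:rec} therefore sum to at most $160\eps$.

For the third, put $\kappa_k:=2^{1-J_k}\le\frac18(k+1)^{-2}$, so that $\sum_k\kappa_k<\frac1{12}$. We have $S^\pi\sigma\le1+80D$. Applying $S^\pi$ to Lemma~\ref{lem:transfer} with $\nu=\pi$ yields
\begin{equation}\label{eq:Su}
S^\pi u_k\le\kappa_k(4+170D).
\end{equation}
Finally, sum \eqref{eq:rec} over $k\le K$ and apply the positive operator $S^\pi$:
\[
\sum_{k=1}^KE_k\le\sum_{k=1}^KF_k\le160D+\frac{4+170D}{12}\le1+200D.\qedhere
\]
\end{proof}

\begin{remark}
The trace is never cut at a state where $\eps=0$. If $\eps=0$ everywhere, the first exact iteration is a Monte Carlo evaluation and returns $V^\pi$. Also, $D(x)$ involves only the states that $\pi$ visits from $x$. The behaviour may enter regions where it is arbitrarily far from $\pi$ without weakening the bound.
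\end{remark}

\subsection{Control}

For control we make two changes. We replace $\T^\pi$ by $\T$ in \eqref{eq:A}, and we share one cutting rate among all states: $\beta_{k+1}=\beta_k+\|g_k\|$. Define
\[
\bar\eps:=\sup_{k,\nu}\|\eps^{\nu,\mu_k}\|\le3,\qquad\bar D:=\frac{\bar\eps}{1-\gamma},\qquad B:=1+200\bar D .
\]
Thus $\bar\eps$ measures the largest effect of departing from the behaviour for a single step. Let $\hat\pi_k$ be any policy with $\T^{\hat\pi_k}U_J\ge\T U_J-\zeta_k$ in iteration $k$.

\begin{theorem}\label{thm:control}
For any MDP, any $V_0:\X\to[0,1]$ and any sequence of behaviour policies, accurate iterations of the control algorithm satisfy
\[
\sum_{k\ge1}\|V_k-V^*\|\le B\qquad\text{and}\qquad\sum_{k\ge1}\|V^*-V^{\hat\pi_k}\|\le2B^2 .
\]
\end{theorem}

Neither a pessimistic initialization nor behaviour policies that become greedy are required. The second bound avoids the factor $1/(1-\gamma)$ that is usually lost in passing from a value function to its greedy policy.

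\begin{proof}
As before, Lemma~\ref{lem:step}(b) gives $\beta_k\le80\bar\eps$. Fix $k$, and write $U=U_J$, $W=U-V^*$, $F_k=\|W\|$ and $E_k=\|V_k-V^*\|\le\min(F_k,1)$.

\textbf{Bound on the values.} If $\nu$ is greedy for $U$ and $\pi^*$ is optimal, then $\gamma P^{\pi^*}W\le\T U-\T V^*\le\gamma P^\nu W$. Write $L^\nu:=(1+\beta_k)I-\gamma P^\nu$. By Lemma~\ref{lem:step}(c), both $L^\nu W$ and $L^{\pi^*}(-W)$ are at most
\[
\beta_kE_{k-1}+\|g_k\|+u_k .
\]
Since $\beta_k\Phi\ge0$, Lemma~\ref{lem:transfer} gives $u_k\le L^\nu\Phi+\kappa_k(2\sigma+10\bar\eps)$, and likewise for $\pi^*$. The inverses of $L^\nu$ and $L^{\pi^*}$ are positive and map $1$ to the constant $1/\sigma$. Applying them and using $\Phi\le2\kappa_k$, we obtain
\begin{equation}\label{eq:ctl}
\sigma F_k\le\beta_kE_{k-1}+\|g_k\|+\kappa_k(4\sigma+10\bar\eps).
\end{equation}
Now $\sigma F_k\ge(1-\gamma)F_k+\beta_kE_k$, so
\[
(1-\gamma)F_k\le\beta_k(E_{k-1}-E_k)+(\beta_{k+1}-\beta_k)+\kappa_k\big(4(1-\gamma)+330\bar\eps\big).
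\]
Summing with \eqref{eq:abel} gives $\sum_kF_k\le160\bar D+(4+330\bar D)/12\le B$.

\textbf{Bound on the policies.} By Lemma~\ref{lem:step}(c) and the choice of $\hat\pi_k$,
\[
U-V^{\hat\pi_k}=S^{\hat\pi_k}\big(U-\T^{\hat\pi_k}U\big)\le S^{\hat\pi_k}\big(\beta_k(V_{k-1}-U)+\|g_k\|+\zeta_k+u_k\big).
\]
We have $\zeta_k\le(1-\gamma)\kappa_k$, and \eqref{eq:Su} holds for $\hat\pi_k$ with $\bar D$ in place of $D$. Hence
\[
\|V^*-V^{\hat\pi_k}\|\le F_k+\frac{\beta_k(E_{k-1}+F_k)+\beta_{k+1}-\beta_k}{1-\gamma}+\kappa_k(5+170\bar D).
\]
Since $\beta_1=0$, the sum over $k$ is at most $B+160\bar DB+80\bar D+(5+170\bar D)/12\le2B^2$.
\end{proof}

\begin{remark}
A variant converges geometrically. Keep $J$ fixed and, whenever $g_k\ne0$, discard the iteration and raise $\beta$ so that $\sigma$ doubles. By Lemma~\ref{lem:step}(b), $\sigma/(1-\gamma)$ stays below $2+160\bar D$, so at most $\log_2(2+160\bar D)$ iterations are discarded. By \eqref{eq:ctl}, the others satisfy
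\[
E_k\le\Big(1-\frac1{2+160\bar D}\Big)E_{k-1}+2^{1-J}(4+10\bar D).
\]
Accuracy $\eta\in(0,1)$ then takes $O((1+\bar D)\log(2/\eta))$ iterations, with $J=O(\log((2+\bar D)/\eta))$.
\end{remark}

\subsection{Sample-based algorithms}

The budgets also keep the regression targets small, so that accurate iterations can be obtained from samples.

\begin{theorem}\label{thm:sample}
The following hold in both evaluation and control.
\begin{enumerate}
\item[(i)] In an accurate iteration, the return in \eqref{eq:U} has second moment at most $15$, and the targets in \eqref{eq:A} and \eqref{eq:w} are at most $16$ in absolute value. This holds for all $\gamma$, $\pi$ and $\mu$.
\item[(ii)] Let $\X$ and $\A$ be finite and $\delta\in(0,1)$. Estimate each expectation in iteration $k$ by the median of means of $C\zeta_k^{-2}\log(2|\X||\A|k/\delta)$ fresh samples, with returns truncated after $\lceil\log(6/\zeta_k)/(1-\gamma)\rceil$ steps. For a sufficiently large absolute constant $C$, the iterates converge almost surely to $V^\pi$ (respectively $V^*$), and the bounds of Theorem~\ref{thm:eval} (respectively Theorem~\ref{thm:control}) hold with probability at least $1-\delta$.
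\end{enumerate}
\end{theorem}

The proof is in the appendix. The sample sizes are polynomial in $k$ and $1/(1-\gamma)$. We do not claim that they improve on those of one-step methods.

\section{Discussion of the results}

\subsection{Choice of the measure of off-policyness}

By \eqref{eq:dpi} and Proposition~\ref{prop:fixed}(i), for a fixed behaviour and $\gamma\ge1/2$ the bound of Theorem~\ref{thm:eval} is at most $1$ plus a constant multiple of the cumulative error of Retrace. In the first three settings below it can be much smaller.

\paragraph{Continuous control.} Consider a controlled diffusion in $\mathbb{R}^d$ with time step $dt$:
\[
x_{t+1}=x_t+f(x_t,a_t)\,dt+\mathcal N(0,v\,dt\,I),\qquad\gamma=1-\rho\,dt,
\]
where $|f(x,a)-f(x,a')|\le m$ for all $x,a,a'$. The Gaussian laws produced by two actions satisfy $h^2\le2(1-e^{-m^2dt/(8v)})\le m^2dt/(4v)$. By joint convexity of $h^2$, so do the laws produced by any two policies. Hence
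\[
D\le\bar D\le1+\frac{m^2}{4v\rho}.
\]
The bounds of Theorems~\ref{thm:eval} and~\ref{thm:control} are then independent of $dt$, for every behaviour. In contrast, if $\pi$ is deterministic and $\mu$ has no atoms, every fixed trace with $c\mu\le\pi$ has cumulative error $1/(\rho\,dt)-1$. This removes one source of the sensitivity of Q-learning to the time step \citep{tallec19}.

\paragraph{Many small differences.} Take two actions, with $\mu$ uniform and $\pi=(\frac{1+\alpha}2,\frac{1-\alpha}2)$ at every state. Retrace has cumulative error $\frac{\gamma\alpha}{2(1-\gamma)}$, whereas $D\le1+\frac{\alpha^2}{1-\gamma}$. For $\alpha=\sqrt{1-\gamma}$, the first grows without bound as $\gamma\to1$ and the second is at most $2$.

\paragraph{Irrelevant differences.} Suppose that $V_0$, the expected rewards and the law of $\phi(x_1)$ under both policies depend on $x_0$ only through a summary $\phi(x_0)$. All exact evaluation iterates are then functions of $\phi$. So Theorem~\ref{thm:eval} holds with $h^2$ measured between the laws of $\phi(x_1)$, although the algorithm does not know $\phi$.

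\paragraph{The dependence on $D$ is needed.} Consider any algorithm that works in rounds, and whose estimates at a state are computed from trajectories started there and from earlier estimates at the states they visit. The first action is arbitrary and the later ones follow $\mu$. Take states $0,\dots,n+1$ and a sink. Every action moves $0$ to $1$ with probability $p$, and otherwise to the sink. From $1\le i\le n$, the target's action moves to $i+1$ and all other actions, including the behaviour's, move to the sink. State $n+1$ is absorbing and carries the only reward, which is either $0$ or $1-\gamma$.

By induction, after $l$ rounds the estimates at states $i\le n-l$ do not depend on this reward. After $n$ rounds, the error at $0$ is therefore at least $p\gamma^{n+1}/2$ in one of the two cases. Since $D(0)\le2pn$, this is at least $\gamma^{n+1}D(0)/(4n)$. For $\gamma\ge1/2$ and $n\le1/(1-\gamma)$, the term $D/K$ in our rate is thus optimal up to a logarithm.

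\subsection{Other topics of discussion}

\paragraph{Comparison to $Q^\pi(\lambda)$.} Without clipping and with $\beta=0$, the loop \eqref{eq:U}--\eqref{eq:b} is the $Q^\pi(1)$ iteration of \citet{harutyunyan16}, written for state values. \citet{tang20} interpret that iteration as a Taylor expansion around $\mu$, and \citet{rakhsha22} use the same splitting with an approximate model in place of $P^\mu$. Their convergence guarantees need the mismatch to be small relative to the horizon. Theorem~\ref{thm:eval} has no such condition.

\paragraph{Other ratio-free methods.} State-dependent traces have been adapted for variance reduction by \citet{white16}. Value comparisons have been used to stop returns in control \citep{bertsekasyu12,wang24}. Value-dependent stopping or correction of returns also appears in recent work on sample complexity under linear realizability \citep{tkachuk25,switch26}; the second of these does not need the behaviour policy. For deterministic targets, \citet{kallus20} replace the missing ratio by kernel smoothing. We are not aware of a speed guarantee like that of Theorem~\ref{thm:eval} for any of these methods.

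\paragraph{Ideas borrowed from elsewhere.} The equation in Lemma~\ref{lem:step}(c) is a proximal step. Its connection to multi-step methods is developed by \citet{bertsekas18}; see also \citet{efroni18}. Replacing nested regressions by Picard iterations along sampled paths is the approach of \citet{bender07} to backward stochastic differential equations. Lemmas~\ref{lem:transfer} and~\ref{lem:energy} are discrete versions of estimates for BMO martingales \citep{kazamaki94}. Increasing a gain by the observed error is a classical device in adaptive control \citep{willems84}. What we add is the budget \eqref{eq:b} together with the update \eqref{eq:update}, which make these ideas work state by state with no knowledge of the mismatch.

\paragraph{Open questions.} (1) Can the control bound be made local, or made to depend on an optimal policy only? (2) Can the behaviour be history-dependent, as in a replay memory that mixes several policies within one iteration? (3) Can the supremum-norm tolerance be replaced by an average under the data distribution? Our constants are also conservative, and we have not tested the algorithm empirically.

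\paragraph{Conclusion.} The length of an off-policy return can be learned from the values themselves. Doing so is safe for every behaviour, and it is efficient whenever the behaviour and the target have similar effects, even if they never choose the same action.

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.28655(2026)]{switch26} arXiv:2612.28655 (2026). Safe to switch: Target-covered off-policy evaluation via policy replacement.
\bibitem[Bender and Denk(2007)]{bender07} Bender, C. and Denk, R. (2007). A forward scheme for backward SDEs. \emph{Stochastic Processes and their Applications}, 117(12).
\bibitem[Bertsekas(2018)]{bertsekas18} Bertsekas, D. (2018). Proximal algorithms and temporal difference methods for solving fixed point problems. \emph{Computational Optimization and Applications}, 70(3).
\bibitem[Bertsekas and Yu(2012)]{bertsekasyu12} Bertsekas, D. and Yu, H. (2012). Q-learning and enhanced policy iteration in discounted dynamic programming. \emph{Mathematics of Operations Research}, 37(1).
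\bibitem[Daley et al.(2023)]{daley23} Daley, B., White, M., Amato, C., and Machado, M. (2023). Trajectory-aware eligibility traces for off-policy reinforcement learning. \emph{ICML}.
\bibitem[Efroni et al.(2018)]{efroni18} Efroni, Y., Dalal, G., Scherrer, B., and Mannor, S. (2018). Beyond the one-step greedy approach in reinforcement learning. \emph{ICML}.
\bibitem[Espeholt et al.(2018)]{espeholt18} Espeholt, L. et al. (2018). IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. \emph{ICML}.
\bibitem[Harutyunyan et al.(2016)]{harutyunyan16} Harutyunyan, A., Bellemare, M., Stepleton, T., and Munos, R. (2016). Q($\lambda$) with off-policy corrections. \emph{ALT}.
\bibitem[Kallus and Uehara(2020)]{kallus20} Kallus, N. and Uehara, M. (2020). Doubly robust off-policy value and gradient estimation for deterministic policies. arXiv:2006.03900.
\bibitem[Kazamaki(1994)]{kazamaki94} Kazamaki, N. (1994). \emph{Continuous Exponential Martingales and BMO}. Springer.
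\bibitem[Kozuno et al.(2021)]{kozuno21} Kozuno, T. et al. (2021). Revisiting Peng's Q($\lambda$) for modern reinforcement learning. \emph{ICML}.
\bibitem[Lugosi and Mendelson(2019)]{lugosi19} Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. \emph{Foundations of Computational Mathematics}, 19(5).
\bibitem[Munos et al.(2016)]{munos16} Munos, R., Stepleton, T., Harutyunyan, A., and Bellemare, M. (2016). Safe and efficient off-policy reinforcement learning. \emph{NIPS}.
\bibitem[Precup et al.(2000)]{precup00} Precup, D., Sutton, R., and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. \emph{ICML}.
\bibitem[Rakhsha et al.(2022)]{rakhsha22} Rakhsha, A., Wang, A., Ghavamzadeh, M., and Farahmand, A. (2022). Operator splitting value iteration. \emph{NeurIPS}.
\bibitem[Rowland et al.(2020)]{rowland20} Rowland, M., Dabney, W., and Munos, R. (2020). Adaptive trade-offs in off-policy learning. \emph{AISTATS}.
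\bibitem[Silver et al.(2014)]{silver14} Silver, D. et al. (2014). Deterministic policy gradient algorithms. \emph{ICML}.
\bibitem[Tallec et al.(2019)]{tallec19} Tallec, C., Blier, L., and Ollivier, Y. (2019). Making deep Q-learning methods robust to time discretization. \emph{ICML}.
\bibitem[Tang et al.(2020)]{tang20} Tang, Y., Valko, M., and Munos, R. (2020). Taylor expansion policy optimization. \emph{ICML}.
\bibitem[Tkachuk et al.(2025)]{tkachuk25} Tkachuk, V., Szepesv\'ari, C., and Tan, X. (2025). Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2510.03494.
\bibitem[Wang et al.(2024)]{wang24} Wang, Y. et al. (2024). Highway reinforcement learning. Preprint.
\bibitem[White and White(2016)]{white16} White, M. and White, A. (2016). A greedy approach to adapting the trace parameter for temporal difference learning. \emph{AAMAS}.
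\bibitem[Willems and Byrnes(1984)]{willems84} Willems, J. and Byrnes, C. (1984). Global adaptive stabilization in the absence of information on the sign of the high frequency gain. In \emph{Analysis and Optimization of Systems}. Springer.
\end{thebibliography}

\appendix

\section{Two elementary inequalities}

For a function $f$ on $\X$, write $w[f](x):=\int(f(y)-f(x))^2P^\mu(dy|x)$. The first inequality is a standard property of the Hellinger distance.

\begin{lemma}\label{lem:hell}
Let $\nu$ be a policy and $h^2=h^2(P^\nu(\cdot|x),P^\mu(\cdot|x))$. For every $\alpha>0$,
\[
|(P^\nu-P^\mu)f(x)|\le\alpha\,w[f](x)+\Big(\frac1\alpha+\sup_y|f(y)-f(x)|\Big)h^2 .
\]
\end{lemma}

\begin{proof}
Let $p,q$ be densities of $P^\nu(\cdot|x)$ and $P^\mu(\cdot|x)$ with respect to their sum. The left side equals $|\int(f-f(x))(p-q)|$. Substitute
\[
p-q=(\sqrt p-\sqrt q)^2+2\sqrt q\,(\sqrt p-\sqrt q).
\]
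The first term contributes at most $h^2\sup_y|f(y)-f(x)|$. By Cauchy--Schwarz, the second contributes at most $2h\sqrt{w[f](x)}\le\alpha w[f](x)+h^2/\alpha$.
\end{proof}

\begin{lemma}\label{lem:energy}
For every $f$, we have $\|f\|\le\|Lf\|_G$ and $\|\gamma w[f]\|_G\le2\|Lf\|_G^2$.
\end{lemma}

\begin{proof}
The first bound follows from $f=GLf$. For the second, expand $w[f]=P^\mu(f^2)-2fP^\mu f+f^2$ and substitute $\gamma P^\mu=(1+\beta)I-L$:
\[
\gamma w[f]=2f\,Lf-L(f^2)-\sigma f^2 .
\]
Applying $G$ gives $G(\gamma w[f])=2G(f\,Lf)-f^2-G(\sigma f^2)\le2\|f\|\,\|Lf\|_G$.
\end{proof}

\section{Proof of Lemma~\ref{lem:step}}

Write $\zeta$ for the tolerance and $\theta:=\zeta/(1-\gamma)=4^{-J}/8$. For $1\le j\le J$,
\begin{equation}\label{eq:theta}
(4+2^{j-5})\,\theta\le2^{-j-2}+2^{-j-8}\le2^{-j-1}.
\end{equation}
Accuracy of \eqref{eq:U} means that
\begin{equation}\label{eq:LU}
LU_j=r^\mu+\beta V+b_{j-1}+Lz_j,\qquad\|z_j\|\le\zeta .
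\end{equation}
Since $|Lz_j|\le(\sigma+2\gamma)\zeta$, we have $\|Lz_j\|_G\le(1+\frac{2\gamma}{1-\gamma})\zeta\le2\theta$.

\paragraph{Part (a).} We show by induction on $j$ that
\begin{equation}\label{eq:ind}
\|L\Delta_j\|_G\le2^{2-j}\qquad\text{and}\qquad\|\tau_j\|_G+4\theta\le2^{1-j}.
\end{equation}
As $0\le r^\mu+\beta V\le\sigma$, \eqref{eq:LU} gives $\|L\Delta_1\|_G\le1+2\theta\le2$. Suppose the first inequality holds at $j$. By Lemma~\ref{lem:energy} and accuracy of \eqref{eq:w}, $\|\gamma w_j\|_G\le2^{5-2j}+\theta$. With \eqref{eq:theta},
\[
\|\tau_j\|_G+4\theta\le2^{-j-1}+2^{-j}+(4+2^{j-5})\theta\le2^{1-j},
\]
which is the second inequality. For $j<J$, we have $L\Delta_{j+1}=b_j-b_{j-1}+Lz_{j+1}-Lz_j$ and $|b_j-b_{j-1}|\le\tau_j$. So the first inequality holds at $j+1$.

It follows that $\|\Delta_j\|\le2^{2-j}$ and $\|b_j\|_G\le\sum_{i\le j}\|\tau_i\|_G\le2$. Each of these bounds uses only the accuracy of the regressions performed up to that point.

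\paragraph{Part (b).} Let $\bar A_j$ be the exact right side of \eqref{eq:A}, and put $\bar A_0=A_0=0$. For $j\ge2$, in evaluation,
\[
\bar A_j-\bar A_{j-1}=\gamma(P^\pi-P^\mu)\Delta_j .
\]
In control, with $\nu_j$ greedy for $U_j$, this difference lies between $\gamma(P^{\nu_{j-1}}-P^\mu)\Delta_j$ and $\gamma(P^{\nu_j}-P^\mu)\Delta_j$. For $j=1$ it equals $r^\nu-r^\mu+\gamma(P^\nu-P^\mu)\Delta_1$, with $\nu=\pi$ or $\nu=\nu_1$.

Apply Lemma~\ref{lem:hell} with $\alpha=2^{j-5}$ and $|\Delta_j(y)-\Delta_j(x)|\le2^{3-j}$. In all cases,
\[
|\bar A_j-\bar A_{j-1}|\le2^{j-5}\gamma w[\Delta_j]+40\cdot2^{-j}\eps ,
\]
where for $j=1$ the reward difference is covered by the second term of \eqref{eq:eps}. Passing to the computed functions adds at most $(2+2^{j-5})\zeta$, which by \eqref{eq:theta} is at most $2^{-j-1}(1-\gamma)$. Comparing with the definition of $\tau_j$,
\[
|A_j-A_{j-1}|-\tau_j\le2^{-j}(40\eps-\beta/2).
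\]
The clipping rule \eqref{eq:b} now gives
\[
|A_j-b_j|=\big(|A_j-b_{j-1}|-\tau_j\big)_+\le|A_{j-1}-b_{j-1}|+2^{-j}(40\eps-\beta/2)_+ .
\]
Summing over $j$, with $A_0=b_0$, proves (b).

\paragraph{Part (c).} By \eqref{eq:LU} and $\T^\mu U_J=\T^\pi U_J-\bar A_J$,
\[
(1+\beta)U_J-\T^\pi U_J-\beta V=b_{J-1}-\bar A_J+Lz_J ,
\]
and similarly with $\T$. The right side is at most $g+u$ in absolute value, where $u:=\tau_J+\zeta+|Lz_J|$. By \eqref{eq:ind}, $\|u\|_G\le\|\tau_J\|_G+3\theta\le2^{1-J}$.\qed

\section{Proof of Lemma~\ref{lem:transfer}}

By scaling we may take $\kappa=1$. Let $\Psi:=Gu$, which has values in $[0,1]$, and let $f:=\Psi-\Psi^2/4$, which has values in $[0,3/4]$. Expanding the square gives
\[
P^\mu f-f=(1-\Psi/2)(P^\mu\Psi-\Psi)-w[\Psi]/4 .
\]
Also $|f(y)-f(x)|\le|\Psi(y)-\Psi(x)|\le1$. Lemma~\ref{lem:hell} with $\alpha=1/4$ therefore gives
\[
(P^\nu-P^\mu)f\le w[\Psi]/4+5\eps^{\nu,\mu}.
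\]
When we add the two displays, the terms in $w[\Psi]$ cancel. The identity $L\Psi=u$ reads $\gamma(P^\mu\Psi-\Psi)=\sigma\Psi-u$, so
\[
\gamma(P^\nu f-f)\le(1-\Psi/2)(\sigma\Psi-u)+5\eps^{\nu,\mu}\le\sigma-u/2+5\eps^{\nu,\mu}.
\]
Since $\gamma f\le f$, the claim holds with $\Phi=2f$.\qed

\section{Proof of Theorem~\ref{thm:sample}}

\paragraph{Part (i).} Write $c_t=c(x_t)$ and $\omega_t:=\gamma^t\prod_{s<t}c_s\le\gamma^t$. As $c\sigma=1-\gamma c$, we have $\sum_t\omega_tc_t\sigma(x_t)=\sum_t(\omega_t-\omega_{t+1})=1$ on every trajectory. The return in \eqref{eq:U}, truncated or not, is thus at most $1+Z$ in absolute value, where
\[
Z:=\sum_{t\ge0}Z_t,\qquad Z_t:=\omega_tc_t|b_{j-1}(x_t)| .
\]
By the Markov property and Lemma~\ref{lem:step}(a),
\[
\E_\mu\Big[\sum_{s\ge t}Z_s\ \Big|\ x_0,\dots,x_t\Big]=\omega_t\,G|b_{j-1}|(x_t)\le2\omega_t\le2 .
\]
Hence $\E Z^2\le2\,\E\sum_tZ_t\sum_{s\ge t}Z_s\le4\,\E Z\le8$, and the second moment is at most $(1+\sqrt8)^2<15$. The same estimates show that truncating after $T$ steps changes the mean by at most $3\gamma^T$. The bounds on the other targets follow from $\|\Delta_j\|\le2$ and $\|U_j\|\le\sum_i\|\Delta_i\|\le4$.

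\paragraph{Part (ii).} We use the following fact \citep[Theorem~2]{lugosi19}: for independent samples of variance at most $v$, the median of $\lceil8\log(1/p)\rceil$ means of $\lceil4v/\eta^2\rceil$ samples each is within $\eta$ of the expectation with probability at least $1-p$.

Iteration $k$ estimates $N_k=J_k|\X|(|\A|+3)$ expectations. The truncation bias is at most $\zeta_k/2$, and the estimates of $w_j$ are non-negative. So the iteration is accurate if every sampling error is at most $\zeta_k/2$. Up to the first violation of this within the iteration, part (i) bounds all conditional variances by an absolute constant. Take $\eta=\zeta_k/2$ and $p=\delta/(N_k(k+1)^2)$. Whatever happened earlier, iteration $k$ is then inaccurate with probability at most $\delta/(k+1)^2$. A union bound gives the high-probability claim.

By the Borel--Cantelli lemma, almost surely all iterations from some $k_0$ on are accurate. Lemma~\ref{lem:step}(b) then gives $\|\beta_k\|\le\max(\|\beta_{k_0}\|,240)$ for $k\ge k_0$. Summing \eqref{eq:rec} or \eqref{eq:ctl} from $k_0$, as in \eqref{eq:abel}, shows that the errors are summable. They therefore tend to zero.\qed

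\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

Define $P^{c\mu}u(x):=\int c(x,a)\,Pu(x,a)\,\mu(da|x)$. Let $e=Q-Q^\pi$ and $e'=\R Q-Q^\pi$. Separating the term $t=0$ in \eqref{eq:R} gives
\[
e'=\gamma P\big(\E_\pi e+\E_\mu[c\,(e'-e)]\big),
\]
where the inner expectations are over the action. Suppose $Q=r+\gamma PV$, so that $e=\gamma Pu$ with $u=V-V^\pi$. Then $e'=\gamma Pu'$, where $u'=\gamma P^\pi u+\gamma P^{c\mu}(u'-u)$. Thus $\R$ acts on the error in $V$ by
\[
M:=\gamma(I-\gamma P^{c\mu})^{-1}(P^\pi-P^{c\mu})=I-(I-\gamma P^{c\mu})^{-1}(I-\gamma P^\pi).
\]

\paragraph{Part (i).} If $c\mu\le\pi$, the first expression shows that $M$ is positive and the second that $M1\le\gamma$. Therefore
\[
\sum_{k\ge1}M^k1=(I-M)^{-1}M1=\gamma S^\pi(P^\pi-P^{c\mu})1=\gamma S^\pi(1-\bar c).
\]
The stated lower bound concerns bounded traces, $c\le1$, and so excludes importance sampling. For these, $c\mu\le\min(\pi,\mu)$, and hence $\bar c\le1-\TV$, with equality for Retrace$(1)$.

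\paragraph{Part (ii).} Let $\X=\{-1,1\}$ and $r=0$. In the first MDP every action leaves the state unchanged. The second is the same, except that the target's action flips the state. In the second MDP,
\[
Mu(x)=\frac{\gamma\,(u(-x)-\bar c(x)u(x))}{1-\gamma\bar c(x)} .
\]
After the change of variable $u(x)\mapsto xu(x)$, the matrix $-M$ is non-negative with row sums $\gamma(1+\bar c(x))/(1-\gamma\bar c(x))$. Its spectral radius is at least its smallest row sum. Convergence thus forces $\gamma\bar c(x)<(1-\gamma)/2$ at some state $x$.

In the first MDP, $M$ is diagonal with entries $\gamma(1-\bar c(x))/(1-\gamma\bar c(x))$. The cumulative error at that state is
\[
\frac{\gamma(1-\bar c(x))}{1-\gamma}>\frac\gamma{1-\gamma}-\frac12 .\tag*{\qed}
\]

\end{document}
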